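\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Locating the Pareto Set of Bit Allocations\\ for Any Number of Streams and Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative intelligence (CI), $N$ feature tensors share one bit budget and serve $k$ inference tasks. Under an exponential distortion-rate model, Alvar and Baji\'c found the Pareto-optimal rates for $N=2$, enclosed them in a polygon for $(N,k)=(3,2)$, and left the tightening of this bound open. We treat all $N$ and $k$ in the same model. With each rate measured in units of its slowest distortion-halving rate, the Pareto set is within Hausdorff distance $\log_2\min\{k,N-1\}$ of an explicit union of polytopes. This constant is sharp for every $N$ and $k$. It does not depend on the budget, whereas the excess of the earlier polygon can grow linearly with the budget. Explicit refinements reach any accuracy, with polynomially many pieces when $k$ is fixed. We also show that locating the largest Pareto-optimal rate of a stream to within $c_0\log_2k$ is NP-hard for some $c_0>0$, while linear programming locates the smallest one to within $\log_2\log_2k+O(1)$.
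\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{deep} neural network that is too large for an edge device can be cut in two, with the early layers running on the device and the rest in the cloud. This arrangement is known as \emph{collaborative intelligence} (CI). If the cut crosses skip connections, several feature tensors, or \emph{streams}, must share the channel. If the cloud performs several tasks, these tasks usually disagree about which streams deserve the bits. A designer then needs the \emph{Pareto set}, which consists of the allocations at which no task can gain unless another loses.

Alvar and Baji\'c~\cite{AB} studied this set under an exponential distortion-rate model that fits their measurements well. They proved that it is a line segment for two streams and any number of tasks. For three streams and two tasks they bounded it by a polygon with at most six sides, and proposed tightening the bound as future work. That polygon is two-dimensional, although the Pareto set is a curve, and it comes with no guarantee of tightness.

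This paper gives two-sided guarantees for $N$ streams and $k$ tasks in the same model, including allocations in which some streams receive no bits. Distances are measured in the natural rate units of the model, defined in Section~\ref{sec:prelim}. Our contributions are the following.
\begin{itemize}
\item We consider the allocations in which every transmitted stream has the largest marginal return for some task. They form a union of polytopes within Hausdorff distance $\log_2\min\{k,N-1\}$ of the Pareto set, and this constant is sharp. The two-stream theorem of~\cite{AB} is the case of distance zero (Section~\ref{sec:priority}).
\item We give explicit piecewise-linear sets within distance $3(k-1)/M^2$ of the Pareto set, for every positive integer $M$ (Section~\ref{sec:refine}).
\item We give explicit bounds on each Pareto-optimal rate, with excess at most $\log_2\min\{k,N-1\}$ (Section~\ref{sec:box}).
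\item For the largest rate of a stream, we prove that no polynomial-time method improves on the order $\log k$ unless $\mathrm P=\mathrm{NP}$. Under stronger complexity assumptions, the leading constant is also optimal. For the smallest rate, we reduce the error to $\log_2\log_2k+O(1)$ (Section~\ref{sec:limits}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:set} describes the whole Pareto set, while Section~\ref{sec:bounds} bounds individual rates. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}. The theorems are proved in the appendices.

\section{Related work}\label{sec:related}
Bit allocation for a weighted sum of task distortions was studied in~\cite{AB0}. The later paper~\cite{AB} added non-negativity constraints and the two results on Pareto sets described above. To our knowledge, these are still the strongest explicit results on the Pareto set of this model. Recent work on multi-task rate allocation, such as the Gaussian analysis of Stiles and Wornell~\cite{SW}, fixes the task weights.

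For general convex objectives, Ward~\cite{Ward} described efficient sets through subproblems with few objectives, and Hamada \emph{et al.}~\cite{Hamada} studied their topology in the strongly convex case. Auger \emph{et al.}~\cite{Auger} characterized Pareto sets of constrained convex-quadratic problems. Optimizing over the efficient set of a multi-objective linear program is NP-hard, see~\cite{Kuno}. Our hardness result concerns approximation, and the feasible set is only a simplex.

Several of our tools have earlier sources. Replacing sums by maxima is the basic step of tropical geometry. It has given metric estimates for convex hulls and polyhedra~\cite{BH,ABGJ} and for amoebae of polynomials~\cite{AKNR}. Definition~\ref{def:T} is modeled on the covering criterion for tropical convex hulls~\cite{DS}, and our norm is a weighted form of the Hilbert metric used in that area. Here the marginal returns vary with the allocation at task-dependent speeds, and rates are clipped at zero, so we prove the estimates directly. The refinements in Section~\ref{sec:refine} use the weighted arithmetic-geometric mean inequality, as in the linearization of geometric programs~\cite{Duffin,HKB}.

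The hardness proof uses gap amplification by expander walks~\cite{AFWZ}. The proof of Theorem~\ref{th:lower} uses a dyadic decomposition in the spirit of Stein and Weiss~\cite{Stein}, and the split into deeply and lightly covered elements from partial set cover~\cite{IV}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Distortion-rate model}
Throughout, $\log$ has base 2, $[x]^+=\max\{x,0\}$, $N\ge2$, $k\ge1$, and the budget is $R_t>0$. As in~\cite{AB}, task $i$ has distortion
\begin{equation}\label{eq:model}
D_i(\R)=\gamma_i+\sum_{j=1}^N\alpha_{ij}2^{-\beta_{ij}R_j},\qquad \alpha_{ij},\beta_{ij}>0,
\end{equation}
on the set $S=\{\R\ge0:\sum_jR_j\le R_t\}$. Let $S_0$ be the face of $S$ where $\sum_jR_j=R_t$. Stream $j$ is \emph{active} at $\R$ if $R_j>0$.

\begin{definition}
The \emph{Pareto set} $\E$ consists of those $\R\in S$ for which no $\R'\in S$ satisfies $D_i(\R')\le D_i(\R)$ for all $i$ with at least one strict inequality.
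\end{definition}

Up to the factor $\ln2$, the \emph{marginal return} of stream $j$ for task $i$ is
\[
g_{ij}(r)=c_{ij}2^{-\beta_{ij}r},\qquad c_{ij}=\alpha_{ij}\beta_{ij}.
\]
Put
\[
b_j=\min_i\beta_{ij},\qquad m=\min\{k,N-1\}.
\]
An extra rate of $1/b_j$ is just enough to halve the contribution of stream $j$ to every distortion, and we use it as the unit for that stream. For a vector $\mathbf x$ with $\sum_jx_j=0$, define
\[
\|\mathbf x\|=\max_jb_jx_j-\min_jb_jx_j .
\]
This is a norm on such vectors, and
\begin{equation}\label{eq:coord}
|x_j|\le\|\mathbf x\|/b_j .
\end{equation}
We write $d_H$ for the resulting Hausdorff distance between subsets of $S_0$. For compact sets, $d_H\le\delta$ means that every point of either set is within $\delta$ of a point of the other.

\subsection{Water-filling}
A \emph{profile} is a family $h=(h_1,\dots,h_N)$ of continuous functions $h_j:[0,\infty)\to(0,\infty)$ such that
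\[
h_j(r+s)\le2^{-b_js}h_j(r)\qquad(r,s\ge0).
\]
For $\lambda>0$, give stream $j$ the least rate $r\ge0$ with $h_j(r)\le\lambda$. The total rate is continuous in $\lambda$ and decreases from infinity to zero, strictly while it is positive. Hence there is a unique $\R\in S_0$ and a unique \emph{level} $\lambda$ such that
\begin{equation}\label{eq:wf}
h_j(R_j)\le\lambda\ \text{ for all }j,\qquad h_j(R_j)=\lambda\ \text{ for active }j.
\end{equation}
We denote this allocation by $W(h)$. Multiplying $h$ by a positive constant does not change $W(h)$, so the level can be normalized to 1.

A \emph{weight vector} is a nonzero vector $u\in[0,\infty)^k$. It defines the profile $h^u_j=\sum_iu_ig_{ij}$. The first lemma is standard scalarization.

\begin{lemma}\label{lem:kkt}
The set $\E$ is compact and consists of the points $W(h^u)$, where $u$ ranges over the weight vectors.
\end{lemma}
\begin{proof}
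The function $\sum_iu_iD_i$ is strictly convex and decreases in each rate. Its Karush-Kuhn-Tucker conditions on $S$ are~\eqref{eq:wf} for $h^u$, so $W(h^u)$ is its unique minimizer. A unique minimizer cannot be dominated.

Conversely, if $\R\in\E$, then $(D_i(\R))_i$ is a boundary point of the convex set $\{(D_i(\R'))_i:\R'\in S\}+[0,\infty)^k$. A supporting hyperplane gives a weight vector for which $\R$ is the minimizer. Finally, a unique minimizer over the compact set $S$ depends continuously on $u$, and we may assume $\sum_iu_i=1$. This proves compactness.
\end{proof}

We write $\R^i=W(g_{i1},\dots,g_{iN})$ for the optimum of task $i$ alone. It is given by the reverse water-filling formula of~\cite{AB}. The next lemma turns an approximate version of~\eqref{eq:wf} into a distance bound.

\begin{lemma}\label{lem:stab}
Let $h$ be a profile, $\R\in S_0$ and $\kappa\ge1$. Suppose that $h_j(R_j)\le\kappa$ for all $j$, and $h_j(R_j)\ge1$ for active $j$. Then $\|W(h)-\R\|\le\log\kappa$.
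\end{lemma}
\begin{proof}
Let $\R'=W(h)$ have level $\lambda$, and suppose $\mathbf x=\R'-\R\ne0$. Choose $j$ maximizing and $l$ minimizing $b_jx_j$. Then $x_j>0>x_l$, so $j$ is active at $\R'$ and $l$ is active at $\R$. Therefore
\[
\lambda=h_j(R'_j)\le2^{-b_jx_j}\kappa,\qquad
1\le h_l(R_l)\le2^{b_lx_l}h_l(R'_l)\le2^{b_lx_l}\lambda .
\]
Together these give $b_jx_j-b_lx_l\le\log\kappa$.
\end{proof}

\section{Pareto set for $N$-stream $k$-task systems}\label{sec:set}
\subsection{A description without weights}\label{sec:priority}
Lemma~\ref{lem:kkt} produces one Pareto point at a time, by solving equations that are in general transcendental. The following set is defined by comparisons alone.

\begin{definition}\label{def:T}
Stream $j$ is a \emph{priority} of task $i$ at $\R$ if $g_{ij}(R_j)\ge g_{il}(R_l)$ for all $l$, that is, if
\begin{equation}\label{eq:prio}
\beta_{ij}R_j-\log c_{ij}\le\beta_{il}R_l-\log c_{il}\qquad(l=1,\dots,N).
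\end{equation}
The \emph{priority set} $\T$ consists of those $\R\in S_0$ at which every active stream is a priority of at least one task.
\end{definition}

\begin{theorem}\label{th:main}
For every $N$-stream $k$-task system of the form~\eqref{eq:model}, the set $\T$ is a finite union of polytopes of dimension at most $\min\{k,N\}-1$, and
\begin{equation}\label{eq:main}
d_H(\E,\T)\le\log\min\{k,N-1\}.
\end{equation}
For each pair $(N,k)$, no smaller constant is valid for all such systems.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $N=2$ the theorem gives $\E=\T$. In this case each task has a threshold on $R_1$, below which stream 1 is its priority and above which stream 2 is. So $\T$ is the segment between the extreme thresholds, with endpoints clipped to $[0,R_t]$. This recovers~\cite[Theorem 2]{AB}.

For three streams and any number of tasks, the distance is at most 1. The same holds for two tasks and any number of streams.

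\subsection{Refinement to any accuracy}\label{sec:refine}
When the budget is only a few units, a finer description is needed. Let $\Delta$ be the set of probability vectors on the $k$ tasks, and let $H(p)$ denote entropy in bits. Let $\Gamma$ be either $\Delta$ or a finite subset of $\Delta$ containing the unit vectors. For $t\in[-\infty,\infty)^k$, with the convention $0\cdot(-\infty)=0$, define
\begin{equation}\label{eq:tau}
\tau^\Gamma_j(t)=\left[\max_{p\in\Gamma}\frac{H(p)+\sum_ip_i(t_i+\log c_{ij})}{\sum_ip_i\beta_{ij}}\right]^+ .
\end{equation}
Let $\T_\Gamma$ be the set of vectors $\tau^\Gamma(t)$ whose coordinates sum to $R_t$. For a positive integer $M$ we use the grid
\[
\Gamma_M=\left\{\frac{(n_1^2,\dots,n_k^2)}{n_1^2+\dots+n_k^2}:\ n\in\{0,\dots,M\}^k,\ \max_in_i=M\right\},
\]
which has at most $k(M+1)^{k-1}$ elements.

\begin{theorem}\label{th:refine}
For every system of the form~\eqref{eq:model}, we have $\T_\Delta=\E$ and
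\[
d_H(\E,\T_{\Gamma_M})\le\frac{3(k-1)}{M^2}.
\]
The set $\T_{\Gamma_M}$ is a finite union of polytopes of dimension at most $k-1$. For fixed $k$, their number is bounded by a polynomial in $N$ and $M$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:refine}.
\end{proof}

The identity $\T_\Delta=\E$ is a reformulation of Lemma~\ref{lem:kkt}. Its advantage is that it can be discretized on one grid that works for all budgets, all surface parameters and any number of streams.

\section{Bounds on the Pareto-optimal rates}\label{sec:bounds}
The smallest box containing the Pareto set has sides $[R_j^-,R_j^+]$, where
\[
R_j^-=\min_{\R\in\E}R_j,\qquad R_j^+=\max_{\R\in\E}R_j .
\]
We first estimate these numbers explicitly, and then ask how much better an efficient method can do.

\subsection{Explicit bounds}\label{sec:box}
The least rate $x\ge0$ with $g_{il}(x)\le g_{ij}(r)$ is
\[
\phi_{ijl}(r)=\left[\frac{\beta_{ij}r+\log(c_{il}/c_{ij})}{\beta_{il}}\right]^+ .
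\]
Define
\begin{align*}
L_j&=\min\Big\{r\ge0:\ r+\sum_{l\ne j}\max_i\phi_{ijl}(r)\ge R_t\Big\},\\
V_j&=\min\Big\{r\ge0:\ r+\sum_{l\ne j}\min_i\phi_{ijl}(r)\ge R_t\Big\},\\
U_j&=\max_iR^i_j .
\end{align*}
These numbers are obtained by inverting increasing piecewise-linear functions of one variable. For $(N,k)=(3,2)$, when no clipping occurs, the intervals $[L_j,V_j]$ are the sides of the box in~\cite[Appendix B]{AB}.

\begin{theorem}\label{th:box}
For every system of the form~\eqref{eq:model} and every stream $j$,
\begin{align}
L_j&\le R_j^-\le L_j+\frac{\log m}{b_j},\label{eq:lo}\\
U_j&\le R_j^+\le\min\Big\{V_j,\ U_j+\frac{\log m}{b_j}\Big\}.\label{eq:up}
\end{align}
For each $(N,k)$, the constant $\log m$ in~\eqref{eq:up} cannot be reduced.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:box}.
\end{proof}

Thus a compromise between tasks can give a stream more bits than any single task would, but at most $(\log m)/b_j$ more. In the unclipped $3\times2$ case, the resulting box is contained in the box of~\cite{AB}.

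\subsection{How far the bounds can be tightened}\label{sec:limits}
For fixed $k$, Theorem~\ref{th:refine} reduces the computation of $R_j^\pm$ within $\varepsilon/b_j$ to a number of linear programs that is polynomial in $N$ and $1/\varepsilon$. When $k$ is part of the input, the two ends of the interval behave differently.

\begin{theorem}\label{th:hard}
Consider systems~\eqref{eq:model} with $k\ge2$, all $\beta_{ij}=1$, and rational $\alpha_{ij}$ and $R_t$ given in binary. Both $N$ and $k$ are part of the input.
\begin{enumerate}
\item[(a)] There is a constant $c_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns an interval of length at most $c_0\log k$ containing $R_1^+$.
\item[(b)] If the Small Set Expansion Hypothesis~\cite{RS} holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no such algorithm exists for any constant $c_0<1$.
\end{enumerate}
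\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

For these systems, \eqref{eq:up} gives an interval of length at most $\log k$ from the $k$ single-task solutions alone. Theorem~\ref{th:hard} says that, under its assumptions, this is essentially the best efficient worst-case guarantee in terms of $k$. In contrast, \eqref{eq:lo} can be improved exponentially for large $k$.

\begin{theorem}\label{th:lower}
For every system~\eqref{eq:model} with $k\ge2$ and every stream $j$, an interval containing $R_j^-$ and having length
\[
\frac{\log\big(32\lceil\log k\rceil+76\big)}{b_j}=\frac{\log\log k+O(1)}{b_j}
\]
can be found by solving at most $\lceil\log m\rceil+1$ explicit linear programs, each with $O(Nk\log k)$ variables and constraints.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\section{Examples}\label{sec:examples}
We compare our results with the polygon of~\cite{AB} on two $3\times2$ systems that can be worked out by hand.

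\subsection{A growing budget}
Let all $c_{ij}=1$, and let the decay rates of the two tasks be $(1,1,2)$ and $(1,2,1)$. Then $b_j=1$ and $m=2$. Solving~\eqref{eq:prio} gives
\[
\T=\big\{\R\in S_0:\ R_1=\max\{R_2,R_3\},\ R_2\le2R_3,\ R_3\le2R_2\big\}.
\]
This is the two-segment path through the points
\[
R_t\big(\tfrac25,\tfrac25,\tfrac15\big),\qquad R_t\big(\tfrac13,\tfrac13,\tfrac13\big),\qquad R_t\big(\tfrac25,\tfrac15,\tfrac25\big).
\]

The polygon of~\cite{AB} is cut from $S_0$ by $R_1\in[R_t/3,R_t/2]$ and $R_2,R_3\in[R_t/5,2R_t/5]$. Its area is proportional to $R_t^2$, and it contains the point $R_t(\frac12,\frac14,\frac14)$.

Theorem~\ref{th:main} confines $\E$ to the unit neighborhood of the path, which has area $O(R_t)$ as $R_t$ grows. Theorem~\ref{th:box} gives $0.4R_t\le R_1^+\le0.4R_t+1$, so the polygon overshoots by at least $0.1R_t-1$. With the 21 vectors of $\Gamma_{10}$, Theorem~\ref{th:refine} locates the entire Pareto curve to within $0.03$ at every budget.

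\subsection{An inactive stream}
Take two identical tasks with all $\beta_{ij}=1$, coefficients $(\alpha_{i1},\alpha_{i2},\alpha_{i3})=(16,16,1)$, and $R_t=2$. The only Pareto point is $(1,1,0)$, where the marginal returns are $(8,8,1)$.

The formulas printed in~\cite[Appendix B]{AB} give the lower bound $R_1\ge2$, because they come from the unconstrained solution $(2,2,-2)$. So that bound can fail when a non-negativity constraint binds. Clipping inside each $\phi_{ijl}$ removes the difficulty and gives $L_1=U_1=V_1=1$.

\section{Conclusion}\label{sec:conclusion}
For the exponential distortion-rate model, we have located the Pareto set of any multi-stream multi-task system within a sharp, budget-independent distance of an explicit union of polytopes, and refined this description to any accuracy. The resulting bound on the largest rate of a stream has the best order in $k$ attainable in polynomial time unless $\mathrm P=\mathrm{NP}$. We do not know whether the order $\log\log k$ is optimal for the smallest rate. All results concern the model~\eqref{eq:model}, so their accuracy for a particular network depends on how well the model fits it.

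\appendices
\section{Proof of Theorem~\ref{th:main}}\label{app:main}
\emph{Structure of $\T$.} Choose a nonempty set $A$ of streams and a task $\sigma(j)$ for each $j\in A$. Consider the points of $S_0$ that vanish outside $A$ and at which each $j\in A$ is a priority of $\sigma(j)$. By~\eqref{eq:prio} they form a polytope, and $\T$ is the union of these polytopes. Streams with the same $\sigma(j)$ have equal marginal returns for that task, so their rates are increasing affine functions of one parameter. There are at most $\min\{k,N\}$ parameters, and the budget equation removes one.

For a weight vector $u$, define the profile $\bar h^u_j=\max_iu_ig_{ij}$. We claim that
\begin{equation}\label{eq:inT}
W(\bar h^u)\in\T .
\end{equation}
Indeed, if $j$ is active at $\R=W(\bar h^u)$, then some $i$ satisfies $u_ig_{ij}(R_j)=\lambda\ge u_ig_{il}(R_l)$ for all $l$. Here $u_i>0$, so $j$ is a priority of $i$.

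In the next two steps, for a given $\R\in S_0$, we write
\[
G_i=\max_lg_{il}(R_l),\qquad x_{ij}=g_{ij}(R_j)/G_i\in(0,1].
\]
Thus $x_{ij}=1$ exactly when $j$ is a priority of $i$.

\emph{From $\E$ to $\T$.} Let $\R=W(h^u)$ with level 1, and put $y_i=u_iG_i$. Then $\sum_iy_ix_{ij}\le1$ for all $j$, with equality for active $j$. Choose one priority $\pi(i)$ for each task. The inequality for stream $l$ gives
\begin{equation}\label{eq:mass}
\sum_{i:\,\pi(i)=l}y_i\le1 .
\end{equation}

Let $j$ be active. If $j$ is a value of $\pi$, then $\max_ix_{ij}=1$. Otherwise $\pi$ takes at most $\min\{k,N-1\}=m$ values, so $\sum_iy_i\le m$ by~\eqref{eq:mass}. The equality $\sum_iy_ix_{ij}=1$ then gives $\max_ix_{ij}\ge1/m$.

Consequently the profile $h_j=m\max_i(g_{ij}/G_i)$ satisfies the hypotheses of Lemma~\ref{lem:stab} with $\kappa=m$. By~\eqref{eq:inT}, $W(h)$ is a point of $\T$ within $\log m$ of $\R$.

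\emph{From $\T$ to $\E$.} Let $\R\in\T$ have active set $A$. We claim that there is $y\ge0$ with
\begin{equation}\label{eq:lp}
\sum_iy_ix_{ij}\ge1\quad(j\in A),\qquad\sum_iy_ix_{ij}\le m\quad(1\le j\le N).
\end{equation}
Suppose not, and write $|p|=\sum_jp_j$. By Farkas' lemma there are $p,q\in[0,\infty)^N$, with $p$ supported on $A$, such that
\begin{equation}\label{eq:farkas}
\sum_jx_{ij}p_j\le\sum_jx_{ij}q_j\ \text{ for all }i,\qquad|p|>m|q| .
\end{equation}
Since $m\ge1$, subtracting $\min\{p_j,q_j\}$ from both $p_j$ and $q_j$ preserves~\eqref{eq:farkas}. We may therefore assume that the supports of $p$ and $q$ are disjoint. As $p\ne0$ and all $x_{ij}>0$, we also have $q\ne0$.

Hence $p$ is supported on at most $N-1$ active streams. Assign each of them to a task of which it is a priority. At most $m$ tasks are used, so one task $i$ receives $p$-mass at least $|p|/m$. For this task,
\[
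\sum_jx_{ij}p_j\ge|p|/m>|q|\ge\sum_jx_{ij}q_j,
\]
which contradicts~\eqref{eq:farkas}. So~\eqref{eq:lp} has a solution. With $u_i=y_i/G_i$, Lemmas~\ref{lem:kkt} and~\ref{lem:stab} show that $W(h^u)$ is a Pareto point within $\log m$ of $\R$. This proves~\eqref{eq:main}.

\emph{Sharpness.} There is nothing to prove if $m=1$. Let $m\ge2$, $R_t=\log m$ and $0<\varepsilon<1/m$. For $i\le m$, set $c_{i1}=\beta_{i1}=1$, and for $l\ge2$ set
\[
\beta_{il}=\varepsilon,\qquad
c_{il}=\begin{cases}1-(m-1)\varepsilon,&l=i+1,\\ \varepsilon,&l\ne i+1.\end{cases}
\]
Any remaining tasks are copies of task 1. Giving weight 1 to each of the first $m$ tasks and weight 0 to the rest yields $h^u_1(R_t)=1$ and $h^u_l(0)\le1$ for $l\ge2$. Hence $(\log m,0,\dots,0)\in\E$.

On the other hand, let $\R\in\T$ with $R_1>0$. Then $g_{i1}(R_1)\ge g_{i,i+1}(R_{i+1})\ge g_{i,i+1}(R_t)$ for some $i\le m$, so
\begin{equation}\label{eq:small}
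R_1\le\varepsilon\log m-\log\big(1-(m-1)\varepsilon\big).
\end{equation}
The right side tends to 0 with $\varepsilon$. Since $b_1=1$, inequality~\eqref{eq:coord} shows that $d_H(\E,\T)\to\log m$. \qed

\section{Proof of Theorem~\ref{th:refine}}\label{app:refine}
\emph{An entropy identity.} For a weight vector $u$, put $t_i=\log u_i$ and
\[
h^{u,\Gamma}_j(r)=\max_{p\in\Gamma}\prod_{i:\,p_i>0}\left(\frac{u_ig_{ij}(r)}{p_i}\right)^{p_i}.
\]
Let $q\in\Delta$ be given by $q_i=u_ig_{ij}(r)/h^u_j(r)$, and let $\KL(p\|q)=\sum_ip_i\log(p_i/q_i)$. The product above equals $h^u_j(r)2^{-\KL(p\|q)}$, so
\begin{equation}\label{eq:gibbs}
h^{u,\Gamma}_j(r)=h^u_j(r)\,2^{-\min_{p\in\Gamma}\KL(p\|q)} .
\end{equation}
In particular, $h^{u,\Delta}=h^u$. For finite $\Gamma$, the family $h^{u,\Gamma}$ is also a profile: it is positive because $\Gamma$ contains the unit vectors, and each product decays with exponent $\sum_ip_i\beta_{ij}\ge b_j$.

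Taking logarithms shows that $\tau^\Gamma_j(t)$ is the least $r\ge0$ with $h^{u,\Gamma}_j(r)\le1$. Since $h^{u,\Gamma}$ is homogeneous of degree one in $u$, it follows that
\[
\T_\Gamma=\{W(h^{u,\Gamma}):u\text{ is a weight vector}\}.
\]
Lemma~\ref{lem:kkt} now gives $\T_\Delta=\E$.

\emph{Accuracy of the grid.} Given $q\in\Delta$, put
\[
z_i=M\sqrt{q_i/\max\nolimits_aq_a},\qquad n_i=\lfloor z_i\rfloor,\qquad X=\sum_in_i^2,\qquad Y=\sum_iz_i^2 .
\]
Then $X\ge M^2$, $q_i=z_i^2/Y$, and $p=(n_i^2/X)_i$ belongs to $\Gamma_M$. Using $\ln(Y/X)\le(Y-X)/X$, and reading the logarithmic term as zero when $n_i=0$, we get
\[
(\ln2)\,\KL(p\|q)\le\frac1X\sum_i\Big(2n_i^2\ln\frac{n_i}{z_i}+z_i^2-n_i^2\Big).
\]
The $i$-th summand equals
\[
\int_{n_i}^{z_i}2(s-n_i)\frac{s+n_i}{s}\,ds\le2(z_i-n_i)^2\le2,
\]
and it vanishes for an index with $z_i=M$. Since $2/\ln2<3$, we obtain $\KL(p\|q)\le\delta$, where $\delta=3(k-1)/M^2$.

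By~\eqref{eq:gibbs}, $h^{u,\Gamma_M}\le h^u\le2^\delta h^{u,\Gamma_M}$. Scale $u$ so that $\R=W(h^{u,\Gamma_M})$ has level 1. Lemma~\ref{lem:stab} then gives $\|W(h^u)-\R\|\le\delta$. This holds for every $u$, which proves both directions of the Hausdorff bound.

\emph{Number of pieces.} Fix the nonempty set $I$ of finite coordinates of $t$. On $\mathbb R^I$, each $\tau_j^{\Gamma_M}$ is a maximum of at most $|\Gamma_M|+1$ affine functions. The hyperplanes on which two functions of the same stream agree cut $\mathbb R^I$ into $O((N|\Gamma_M|^2)^k)$ closed cells, for fixed $k$.

On each cell $\tau^{\Gamma_M}$ is affine. Its coordinate sum is either identically zero or strictly increasing in the direction $(1,\dots,1)$. The budget equation therefore leaves a polyhedron of dimension at most $k-1$. Its image lies in $S_0$ and so is a polytope. Taking the union over all cells and all $I$ completes the proof. \qed

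\section{Proof of Theorem~\ref{th:box}}\label{app:box}
\emph{The bounds $L_j$ and $V_j$.} Let $\R=W(h^u)$ and $l\ne j$. If $l$ is active, then $h^u_l(R_l)\ge h^u_j(R_j)$, so $g_{il}(R_l)\ge g_{ij}(R_j)$ for some $i$. Hence $R_l\le\max_i\phi_{ijl}(R_j)$, and this also holds when $R_l=0$. Summing over $l\ne j$ gives $R_j\ge L_j$.

If $j$ is active, then $h^u_l(R_l)\le h^u_j(R_j)$ for every $l$, and in the same way $R_l\ge\min_i\phi_{ijl}(R_j)$. The function in the definition of $V_j$ is thus at most $R_t$ at $r=R_j$. It is strictly increasing, so $R_j\le V_j$. This inequality is trivial when $R_j=0$.

\emph{The largest rate.} Each $\R^i$ lies in $\E$, so $U_j\le R_j^+$. Now let $\R\in\T$, and let $j$ be an active stream that is a priority of task $i$. If $R_j>R^i_j$, then $R_l<R^i_l$ for some $l$. This stream is active at $\R^i$, so
\[
g_{ij}(R_j)<g_{ij}(R^i_j)\le g_{il}(R^i_l)<g_{il}(R_l),
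\]
a contradiction. Hence $R_j\le U_j$ throughout $\T$. Theorem~\ref{th:main} and~\eqref{eq:coord} complete the proof of~\eqref{eq:up}.

In the sharpness example of Appendix~\ref{app:main}, we have $b_1=1$ and $R_1^+=\log m$. Each $\R^i$ lies in $\T$, so $U_1\to0$ by~\eqref{eq:small}. Thus the constant cannot be reduced.

\emph{The smallest rate.} Put $u_i=1/g_{ij}(L_j)$ and $\R=W(\bar h^u)$, which lies in $\T$ by~\eqref{eq:inT}. Suppose $R_j>L_j$. Then the level is less than $\bar h^u_j(L_j)=1$, so $g_{il}(R_l)<g_{ij}(L_j)$ for all $i$ and $l$. This gives
\[
\sum_lR_l>L_j+\sum_{l\ne j}\max_i\phi_{ijl}(L_j)\ge R_t,
\]
which is impossible. Hence $R_j\le L_j$, and Theorem~\ref{th:main} supplies a Pareto point whose $j$-th rate is at most $L_j+(\log m)/b_j$. \qed

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}
A \emph{selection instance} consists of $k\ge2$ items partitioned into groups, a finite set of resources, and an integer $Q$ between zero and the number of resources. Each item needs a given subset of the resources. Let $\omega$ be the largest number of groups met by a set of items that together need at most $Q$ resources.

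\begin{lemma}\label{lem:gadget}
From a selection instance one can construct in polynomial time a system with $k$ tasks and all $\beta_{ij}=1$ such that
\[
\omega/2\le2^{R_1^+}\le2\omega+1 .
\]
\end{lemma}
\begin{proof}
Put
\[
\ell=\lceil\log k\rceil,\qquad\Lambda=2(Q+1)\ell+1,\qquad R_t=Q\Lambda+(Q+1)\ell .
\]
The tasks are the items. The streams and their coefficients $c_{ij}=\alpha_{ij}$ are as follows.
\begin{itemize}
\item Stream 1 has coefficient 1 for every item.
\item Each resource has one stream, with coefficient $2^\Lambda$ for the items that need it and $1/k$ for the others.
\item Each group has $R_t$ identical streams, with coefficient 1 for its members and $1/k$ for the other items.
\end{itemize}
The system has polynomial size. By Lemma~\ref{lem:kkt}, its Pareto points are the vectors with coordinates $R_j(u)=[\log\sum_iu_ic_{ij}]^+$ that sum to $R_t$.

For the lower bound, assume $\omega\ge1$. Take $\omega$ items from distinct groups that together need at most $Q$ resources. Give them weight $1/2$, and give the other items weight zero. All group streams and all streams of unneeded resources then have rate zero. Each needed resource has rate at most $\Lambda+\ell$, and stream 1 has rate at most $\ell$. The total is at most $R_t$. Scaling $u$ up until the total equals $R_t$ gives a Pareto point with $2^{R_1}\ge\omega/2$.

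For the upper bound, let $u$ give a Pareto point, and call item $i$ \emph{heavy} if $u_i\ge1/k$. A resource needed by a heavy item has rate at least $\Lambda-\ell$. Since $(Q+1)(\Lambda-\ell)=R_t+1$, the heavy items need at most $Q$ resources, and so they meet at most $\omega$ groups. Every group has total weight at most 2, as otherwise each of its $R_t$ streams would have rate greater than 1. The items that are not heavy have total weight at most 1. Hence $2^{R_1}=\max\{1,\sum_iu_i\}\le2\omega+1$.
\end{proof}

\emph{Part (a).} We use two known results.
\begin{enumerate}
\item Consider CNF formulas in which every clause has three distinct variables and every variable occurs in exactly five clauses. For some $\eta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses~\cite{Feige}.
\item For some constant $d\ge2$, one can construct in polynomial time a $d$-regular multigraph on any given number of vertices whose nontrivial normalized eigenvalues have absolute value at most $1/2$~\cite[Ch.~21]{AroraBarak}. In such a graph, the fraction of $T$-step walks that stay inside a set of density at most $\mu$ is at most $((1+\mu)/2)^T$~\cite{AFWZ}.
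\end{enumerate}

Take such a formula with $n$ variables and $C$ clauses, place such a graph on its clauses, and put $T=\lceil\log C\rceil$. The resources are the $2n$ literals, and $Q=n$. There is one group for each of the $G=Cd^T$ walks with $T$ steps. An item in a group chooses, at each of the $T+1$ positions of the walk, one of the seven satisfying assignments of the clause there. It needs all literals made true by these choices. Thus $k=7^{T+1}G$ is polynomial in $C$, and $\log k=O(T)$.

If the formula is satisfiable, the $n$ literals of a satisfying assignment suffice for one item from every group. Hence $\omega=G$.

Suppose instead that every assignment violates at least $\eta C$ clauses. Let $J$ be a set of at most $n$ literals. Let $n_0$ and $n_2$ count the variables with no literal and with both literals in $J$. Since $|J|=n-n_0+n_2$, we have $n_2\le n_0$. Call a clause \emph{served} if all three literals of one of its satisfying assignments belong to $J$, and let $Z$ be the number of unserved clauses.

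A clause containing a variable with no literal in $J$ is unserved, so $3Z\ge5n_0$. Next, choose an assignment that agrees with $J$ on the variables having exactly one literal in $J$. It satisfies every served clause that avoids the $n_2$ doubled variables. Therefore
\[
\eta C\le Z+5n_2\le Z+5n_0\le4Z .
\]
The served clauses thus have density at most $1-\eta/4$. If an item needs only literals of $J$, its walk stays among the served clauses. Hence $\omega\le G(1-\eta/8)^T$.

Since $G(1-\eta/8)^T\ge1$, Lemma~\ref{lem:gadget} gives
\[
R_1^+\ge\log(G/2)\qquad\text{or}\qquad R_1^+\le\log\big(3G(1-\eta/8)^T\big)
\]
in the two respective cases. The thresholds differ by $-T\log(1-\eta/8)-\log6$. For a suitable constant $c_0>0$ and all large formulas, this exceeds $2c_0\log k$. An interval of length $c_0\log k$ containing $R_1^+$ would therefore distinguish the two cases.

\emph{Part (b).} Manurangsi~\cite[Theorem 3]{Man} proved the following by a gap reduction, under the two stated assumptions. For every $\varepsilon>0$, no polynomial-time algorithm approximates within a factor $n^{1-\varepsilon}$ the largest $s$ such that a given bipartite graph, with $n$ vertices on each side, contains $K_{s,s}$.

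Take such a graph with $n\ge2$ and at least one edge. Let the items be the left vertices, each in its own group, so that $k=n$. Let the resources be the right vertices, and let each item need its non-neighbors. For $Q=n-s$, the value $\omega_s$ of this instance is the largest number of left vertices with at least $s$ common neighbors. The biclique optimum is
\[
\max_{1\le s\le n}\min\{s,\omega'_s\},\qquad\omega'_s=\max\{\omega_s,1\}.
\]
Lemma~\ref{lem:gadget} gives $\omega_s'/2\le2^{R_1^+}\le3\omega_s'$. Intervals of length $c_0\log n$ would thus determine every $\omega'_s$, and hence the optimum, within a factor $O(n^{c_0})$. For $c_0<1$ this contradicts the cited theorem. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Fix $j$ and a trial rate $r\ge0$. Put
\[
\ell=\lceil\log k\rceil,\qquad\Sigma=\{2^{-\ell},2^{-\ell+1},\dots,1,2\},\qquad B=4\ell+9 .
\]
Let $\Omega=\{(l,x):l\ne j,\ x\ge0\}$ carry Lebesgue measure $\mu$ on each half-line. Define
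\[
a_i(l,x)=g_{il}(x)/g_{ij}(r),\qquad E_{is}=\{sa_i\ge1\}\subset\Omega\quad(s\in\Sigma).
\]
For $y=(y_{is})\ge0$, write $z=\sum_{i,s}y_{is}\mathbf 1_{E_{is}}$, and let
\[
v(r)=\max\Big\{\int_\Omega\min\{1,z\}\,d\mu:\ y\ge0,\ \sum_{i,s}sy_{is}\le B\Big\}.
\]
On each half-line, $E_{is}$ is a bounded, possibly empty, initial interval with an explicit endpoint. So $z$ is constant on each of at most $Nk(\ell+2)$ fixed intervals and vanishes elsewhere. With one extra variable per interval, $v(r)$ is the value of a linear program of the stated size.

\emph{Step 1: if $R_j^-\le r$, then $v(r)\ge R_t-r$.} Take $\R=W(h^u)$ with level 1 and $R_j\le r$, and put $\theta_i=u_ig_{ij}(r)$. Then $\sum_i\theta_i=h^u_j(r)\le1$. Also $\sum_i\theta_ia_i(l,x)=h^u_l(x)$, so the set $F=\{\sum_i\theta_ia_i\ge1\}$ has measure $\sum_{l\ne j}R_l\ge R_t-r$.

Set $y_{is}=4\theta_i/s$, and add 1 to this value when $s=2^{-\ell}$. Then
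\[
\sum_{i,s}sy_{is}\le4(\ell+2)+k2^{-\ell}\le B .
\]
It remains to check that $z\ge1$ at each point of $F$. This is clear if some $a_i\ge2^\ell$ there. Otherwise, consider the tasks with $a_i\ge1/2$, which contribute at least $1/2$ to $\sum_i\theta_ia_i$. For each of them, the least $s\in\Sigma$ with $sa_i\ge1$ satisfies $1/s>a_i/2$. Hence
\[
z\ge2\sum_{i:\,a_i\ge1/2}\theta_ia_i\ge1 .
\]

\emph{Step 2: if $v(r)\ge R_t-r$, then $R_j^-\le r+\log(4B+2)/b_j$.} Take an optimal $y$, and put
\[
X=\{z\ge1/2\},\qquad w=\int_{\Omega\setminus X}z\,d\mu .
\]
Then $\mu(X)+w\ge v(r)$. Start with $\theta_i=2\sum_ssy_{is}$. These weights sum to at most $2B$, and $\sum_i\theta_ia_i\ge2z\ge1$ on $X$.

We now enlarge $\theta$ together with a set $Y\subset\Omega\setminus X$, which is initially empty. As long as $\mu(Y)<w$, we have
\[
\sum_{i,s}y_{is}\,\mu\big(E_{is}\setminus(X\cup Y)\big)=w-\int_Yz\,d\mu\ge w-\frac{\mu(Y)}2>\frac w2 .
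\]
Some pair $(i,s)$ therefore satisfies $\mu(E_{is}\setminus(X\cup Y))\ge sw/(2B)$. Add $s$ to $\theta_i$, and add $E_{is}\setminus X$ to $Y$. The inequality $\sum_i\theta_ia_i\ge1$ continues to hold on $X\cup Y$.

No pair is chosen twice, so the process ends with $\mu(Y)\ge w$. The increments before the last one sum to less than $2B$, and the last is at most 2. After increasing one weight if necessary, we thus have
\[
\sum_i\theta_i=4B+2,\qquad\mu\Big\{\sum_i\theta_ia_i\ge1\Big\}\ge R_t-r .
\]

Let $u_i=\theta_i/g_{ij}(r)$ and $\R=W(h^u)\in\E$. Suppose $R_j>r+\log(4B+2)/b_j$. Since $h^u_j(r)=4B+2$, the level $h^u_j(R_j)$ is less than 1. Then $h^u_l(x)\ge1$ implies $x<R_l$, so $\sum_{l\ne j}R_l\ge R_t-r$. Together with $R_j>r$, this exceeds the budget. This proves Step 2.

\emph{Step 3: search.} Test the inequality $v(r)\ge R_t-r$ at $r=L_j+n/b_j$ for $n=0,\dots,\lceil\log m\rceil$. The last value passes, by~\eqref{eq:lo} and Step 1. Let $r$ be the first value that passes. If $n=0$, then $R_j^-\ge r$ by~\eqref{eq:lo}. If $n>0$, then $R_j^->r-1/b_j$ by Step 1. With Step 2, we obtain
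\[
r-\frac1{b_j}\le R_j^-\le r+\frac{\log(4B+2)}{b_j}.
\]
This interval has length $\log(8B+4)/b_j=\log(32\ell+76)/b_j$. \qed

\end{document}
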